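\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,url,bbm}
\usepackage[margin=32mm]{geometry}
\title{On the approximation of non-negative polynomials\\ by sums of fewnomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\mean}[1]{\langle #1 \rangle}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem*{cor*}{Corollary}
\newtheorem*{rem*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
A polynomial of degree $2d$ in $n$ variables has at most $N=\binom{n+2d}{n}$ terms. We show that, on every compact set $K$ with non-empty interior, some square of degree $2d$ is not a uniform limit of sums of non-negative polynomials having fewer than $N$ terms each, whatever their degrees. For $n\ge2$, this is true of almost every square of degree $2d$ with a zero in the interior of $K$. If $K$ is fixed, $d\to\infty$ and the summands have $o(N/\ln^4N)$ terms, then the worst-case relative error tends to $1/2$, which is the error of approximation by a constant. We also determine all $(n,d,k)$ for which sums of squares of $k$-term polynomials approximate every non-negative polynomial of degree $2d$. The results persist when the summands may carry weights from a fixed finite set, as in the theorems of Putinar and Schm\"udgen.
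\end{abstract}

\section{Introduction}

Let $K\subseteq\R^n$ be a compact set with non-empty interior, and let $H\subseteq\R[\vx]:=\R[x_1,\ldots,x_n]$ be a finite set of non-zero polynomials that are non-negative on $K$, with $1\in H$. A \emph{$k$-nomial} is a polynomial with at most $k$ terms; its degree is not restricted. We compare the convex cones
\begin{align*}
F_k&:=\cone\setcond{hp}{h\in H,\ p\ \text{is a $k$-nomial},\ p\ge0\ \text{on}\ K},\\
S_k&:=\cone\setcond{hp^2}{h\in H,\ p\ \text{is a $k$-nomial}}
\end{align*}
with the cone $P_{n,2d}$ of polynomials of degree at most $2d$ that are non-negative on $\R^n$. The basic case is $H=\{1\}$. Adding to $H$ the constraints that describe $K$, or their square-free products, gives certificates of Putinar or Schm\"udgen type with sparse multipliers.

These cones contain the standard sparse certificates of non-negativity. A circuit polynomial has at most $n+2$ terms, so the cone $C_n$ of sums of non-negative circuit polynomials (SONC polynomials \cite{IW}) lies in $F_{n+2}$. The SDSOS polynomials of \cite{AM} lie in $S_2$. Sums of squares of factor width at most $k$ \cite{GKS} lie in $S_k$; they include all those whose Gram matrix in the monomial basis splits into blocks of size at most $k$.

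Answering a question from \cite{KNT}, Averkov \cite{Av} found for each $d\ge3$ a square of degree $2d$ that is not a uniform limit of SONC polynomials on $K$. He asked for which pairs $(n,d)$ such an example exists. On the other hand, the union of the cones $S_k$ approximates every non-negative polynomial, by the Weierstrass theorem. This raises a question that does not depend on a particular certificate: how many terms per summand does approximation require? We put
\[
\|f\|_K:=\max_{x\in K}|f(x)|,\qquad \dist(f,C):=\inf_{g\in C}\|f-g\|_K,
\]
and, for $d\in\Z_{\ge1}$,
\[
N:=\binom{n+2d}{n},\qquad M:=\binom{n+d}{n}.
\]
Trivially, $F_N$ contains $P_{n,2d}$, and $S_M$ contains all squares of degree $2d$. Our first result is that neither bound can be lowered by even one term.

\begin{thm}\label{thm:threshold}
For every $d\in\Z_{\ge1}$ there is a polynomial $q$ of degree $d$ such that
\[
\dist(f,\,F_{N-1}+S_{M-1})>0
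\]
for $f=q^2$ and for all other non-zero multiples $f$ of $q^2$. One can take for $q$ the $d$-th power of a polynomial of degree one. If $n\ge2$, one can also take Lebesgue-almost any polynomial of degree $d$ that has a zero in the interior of $K$.
\end{thm}

Every $f$ with $0\le f\le1$ on $K$ is within distance $1/2$ of the constant $1/2$. Our second result is that, in the worst case, sparse summands do essentially no better until their number of terms is within a polylogarithmic factor of $N$.

\begin{thm}\label{thm:half}
For every $\varepsilon\in(0,\frac12)$ there is $\gamma=\gamma(K,H,\varepsilon)>0$ with the following property. For all $d,k\in\Z_{\ge1}$, there is a square $f\in P_{n,2d}$ with $\|f\|_K\le1$ such that
\[
\dist(f+\lambda,\,F_k+S_k)\ \ge\ \frac12-\varepsilon-\gamma\,(1+\lambda)\sqrt{\frac kN}\,\ln^2N\qquad\text{for all }\lambda\ge0.
\]
In particular, if $K$ and $H$ are fixed, $d\to\infty$ and $k=o(N/\ln^4N)$, then
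\[
\sup\setcond{\dist(f,F_k+S_k)}{f\in P_{n,2d},\ \|f\|_K\le1}\longrightarrow\frac12.
\]
\end{thm}

The parameter $\lambda$ measures the gap of the corresponding relaxation. Although $f$ takes values in $[0,1]$ on $K$, a certificate $f+\lambda\in F_k+S_k$ for the bound $f\ge-\lambda$ requires $1+\lambda$ to be at least of order $\sqrt{N/k}/\ln^2N$. For squares alone, we obtain a complete classification.

\begin{thm}\label{thm:hilbert}
Let $d,k\in\Z_{\ge1}$. One has $\dist(f,S_k)=0$ for all $f\in P_{n,2d}$ if and only if $k\ge M$ and one of the conditions $n=1$, $d=1$, $(n,d)=(2,2)$ holds.
\end{thm}

The inequality $n+2<N$ holds unless $(n,d)=(1,1)$, and non-negative univariate quadratics are SONC. So Theorems~\ref{thm:threshold} and~\ref{thm:half} settle the question of \cite{Av} as a special case.

\begin{cor*}
Let $d\in\Z_{\ge1}$. A square $f$ of degree $2d$ with $\dist(f,C_n)>0$ exists if and only if $(n,d)\ne(1,1)$. The supremum of $\dist(f,C_n)$ over all $f\in P_{n,2d}$ with $\|f\|_K\le1$ tends to $1/2$ as $d\to\infty$.
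\end{cor*}

Putinar's theorem was known to fail on particular examples when the multipliers are SDSOS \cite{Jo} or SONC \cite{DKW,KNT}. Theorem~\ref{thm:threshold} shows that $q^2+\eta$ has no certificate for small $\eta>0$. Hence the theorems of Putinar and Schm\"udgen fail under every bound on the number of terms, for every finite description of a compact set with non-empty interior. The convergent sparse hierarchies of \cite{DIW,MMLT} use products of constraints or denominators whose degrees grow with the accuracy. Our theorems keep $H$ fixed and do not bound the performance of those hierarchies; they show that such growth is necessary.

Averkov and Scheiderer \cite{AS} studied sums of non-negative fewnomials in one variable and proposed the multivariate case for further study. They proved that a $(2k+1)$-nomial that is non-negative on $\R_{\ge0}$ is a sum of polynomials $x^ip^2$ with $\deg p\le k$. By Theorem~\ref{thm:hilbert} with $d=3$, for $n\ge2$ the number of terms needed in the squares is not bounded by a function of the number of terms of $f$, even for approximation.

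Theorem~\ref{thm:threshold} rests on an inequality of Borwein and Erd\'elyi \cite{BE} and on a bound of D'Angelo and Lebl \cite{DL}. The latter already excludes \emph{exact} sparse representations of suitable powers of polynomials of degree one. What we add is the passage to limits, in which the degrees and the number of summands are unbounded, and to almost all squares. Theorem~\ref{thm:half} uses a signed linear functional, as in \cite{Av}, but with random signs. We analyze it by Maurey's sampling method and chaining, following \cite{RV} and the treatment of $L^1$-norms in \cite{DPSTT,DT}. The bounds for sparse sums in \cite{RV,DT} concern finite, well-conditioned systems of functions. For monomials, Claim~\ref{cl:hankel} takes the place of that assumption; related univariate estimates appear in \cite{BE2,Os}. In Theorem~\ref{thm:hilbert} we use a polynomial that is not a sum of squares as a local obstruction, an idea found, for example, in \cite{BBCP,ZG}.

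\section{Proofs}

Call a point $a$ \emph{admissible} if it is an interior point of $K$ at which $x_1\cdots x_n\prod_{h\in H}h$ does not vanish. Such points exist. The substitution $x_i\mapsto a_ix_i$ preserves degrees and numbers of terms. So, as in \cite{Av}, we may move any given admissible point to $\ones:=(1,\ldots,1)$, and we assume from now on that $\ones$ is admissible.

For $u>1$ let $B_t:=[u^{-t},u^t]^n$. We fix $u$ so that $B_2\subseteq K$ and all $h\in H$ are positive on $B_2$. Write $u^z:=(u^{z_1},\ldots,u^{z_n})$, and let $\mu$ be the image of the measure $2^{-n}dz$ under $z\mapsto u^z$. Thus $\mu(B_t)=t^n$. If $p$ is a $k$-nomial, then
\[
\tilde p(z):=p(u^z)
\]
is a linear combination of at most $k$ real exponentials. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Estimates that do not depend on the degree}

For $m\in\Z_{\ge1}$ consider the grids
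\[
I:=\{0,\ldots,2m-1\}^n,\quad J:=\{m,\ldots,3m-1\}^n,\quad D:=\{0,\ldots,4m-1\}^n.
\]
The \emph{rank} of a function $G:D\to\R$ is the rank of the matrix $(G(a+b))_{a,b\in I}$. An exponential has rank one. Hence, for every $k$-nomial $p$,
\begin{equation}\label{eq:rank}
j\mapsto\tilde p(z+tj)\quad\text{has rank at most $k$}\qquad(z\in\R^n,\ t\in\R).
\end{equation}
Let $\mean G$ be the average of $G$ over $D$, and put
\[
\tau(j):=\frac{|\setcond{(a,b)\in I^2}{a+b=j}|}{|I|},\qquad\|G\|_\tau:=\max_{j\in D}\tau(j)|G(j)|.
\]
We have $0\le\tau\le1$ on $D$ and $\tau\ge2^{-n}$ on $J$, and $\tau(j^*)=1$ at $j^*:=(2m-1)\ones$. In particular,
\begin{equation}\label{eq:interp}
\mean{\tau G^2}\le\|G\|_\tau^{2-r}\mean{|G|^r}\qquad\text{for }r\in\{1,2\}.
\end{equation}
Identify $D$ with the group $(\Z/4m\Z)^n$. Let $\|G\|_A$ be the sum of the absolute values of the coefficients of $G$ in the basis of characters of this group.

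\begin{claim}\label{cl:hankel}
If $G$ has rank at most $k$, then
\[
\|\tau G\|_A^2\le2^nk\,\mean{\tau G^2}\qquad\text{and}\qquad\|G\|_\tau^r\le2^nk\,\mean{|G|^r}\quad\text{for }r\in\{1,2\}.
\]
\end{claim}

\begin{proof}
Take a singular value decomposition $G(a+b)=\sum_{i=1}^ks_iv_i(a)w_i(b)$, with $s_i\ge0$ and Euclidean unit vectors $v_i,w_i\in\R^I$. Extend these vectors by zero to $D$. Since $I+I\subseteq D$, summation over $a+b=j$ gives $|I|\,\tau G=\sum_is_i\,v_i*w_i$, where $*$ is convolution on the group $D$.

The coefficient of a character $\chi$ in $v*w$ is $\hat v(\chi)\hat w(\chi)/|D|$, where $\hat v(\chi):=\sum_av(a)\overline{\chi(a)}$. By the Cauchy--Schwarz inequality and Parseval's identity, $\|v_i*w_i\|_A\le1$. Therefore
\[
|I|^2\|\tau G\|_A^2\le\Bigl(\sum_is_i\Bigr)^2\le k\sum_is_i^2=k\sum_{a,b\in I}G(a+b)^2=k\,|I|\,|D|\,\mean{\tau G^2}.
\]
As $|D|=2^n|I|$, this is the first inequality. The second follows from the first, from $\|G\|_\tau\le\|\tau G\|_A$ and from \eqref{eq:interp}.
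\end{proof}

\begin{claim}\label{cl:compact}
Fix $k\in\Z_{\ge1}$.
\begin{enumerate}
\item[(a)] For each $\alpha\in\Z_{\ge0}^n$ there is $c$ such that $\|\partial^\alpha p\|_{B_1}\le c\int_{B_2}|p|\,d\mu$ for all $k$-nomials $p$.
\item[(b)] Every sequence of $k$-nomials that is bounded in $L^1(B_2,\mu)$ has a subsequence that converges uniformly on $B_1$ to a $k$-nomial.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Let $z\in[-\frac32,\frac32]^n$ and $G(j):=\tilde p\bigl(z+\frac{j-j^*}{4m}\bigr)$. By \eqref{eq:rank} and Claim~\ref{cl:hankel}, $|\tilde p(z)|\le2^nk\mean{|G|}$. The average is a Riemann sum for the integral of $|\tilde p|$ over $z+[-\frac12,\frac12]^n$. Letting $m\to\infty$, we get
\[
\|p\|_{B_{3/2}}\le4^nk\int_{B_2}|p|\,d\mu.
\]
The Borwein--Erd\'elyi inequality \cite{BE} states that
\[
|\phi'(0)|\le\frac{2k-1}{\delta}\max_{|t|\le\delta}|\phi(t)|
\]
for $\delta>0$ and $\phi(t)=a_0+\sum_{i=1}^ka_ie^{\lambda_it}$ with arbitrary real $a_i,\lambda_i$. Every partial derivative of $\tilde p$, of any order, has this form on every line. For $\alpha\ne0$, we apply the inequality $|\alpha|$ times with $\delta=1/(2|\alpha|)$ and obtain
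\[
|\partial^\alpha\tilde p|\le(4k|\alpha|)^{|\alpha|}\,\|p\|_{B_{3/2}}\qquad\text{on }[-1,1]^n.
\]
The chain rule now gives (a).

(b) Let $(p_\nu)$ be the sequence. By (a) and the Arzel\`a--Ascoli theorem, we may assume that it converges uniformly on $B_1$. List $k$ exponent vectors for each $p_\nu$, allowing zero coefficients. After passing to a subsequence, each of the $k$ vectors is either independent of $\nu$, or has a fixed coordinate $i$ whose value $\lambda_\nu$ tends to infinity.

In the second case, the operator $1-\lambda_\nu^{-1}x_i\partial_i$ annihilates the corresponding monomial and multiplies every other monomial by a scalar. Let $p_\nu^*$ arise from $p_\nu$ by applying all these operators. By (a), the derivatives of $p_\nu$ of order at most $k$ are uniformly bounded on $B_1$, so $\|p_\nu^*-p_\nu\|_{B_1}\to0$. All $p_\nu^*$ lie in the span of the at most $k$ monomials that are independent of $\nu$. This span is closed, so it contains the limit.
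\end{proof}

\subsection{The exact threshold}

\begin{claim}\label{cl:rigid}
Let $w\in\R[\vx]$ be irreducible, with $w(\ones)=0$ and $\nabla w(\ones)\ne0$, and let $s,k,l\in\Z_{\ge1}$. Suppose that $\dist(f,F_k+S_l)=0$ for a non-zero multiple $f$ of $w^{2s}$. Then $w^{2s}$ divides a non-zero $k$-nomial, or $w^s$ divides a non-zero $l$-nomial.
\end{claim}

\begin{proof}
On $K$ we have $0\le f\le c\,w^{2s}$, and $\int_{B_1}f\,d\mu>0$. For small $\eta>0$ choose $g\in F_k+S_l$ with $\|f-g\|_K\le\eta$. Then $g\le c\,(w^{2s}+\eta)$ on $K$, while $\int_{B_1}g\,d\mu$ is bounded away from zero. Thus
\begin{equation}\label{eq:select}
\int_{B_2}\frac{g}{w^{2s}+\eta}\,d\mu\le c\int_{B_1}g\,d\mu,
\end{equation}
with $c$ independent of $\eta$. Both sides are linear in $g$, so one of the non-zero summands of $g$ also satisfies \eqref{eq:select}. On $K$ this summand equals $h|p_\eta|^r$, where $h\in H$ and either $r=1$ and $p_\eta$ is a $k$-nomial, or $r=2$ and $p_\eta$ is an $l$-nomial. On $B_2$, all $h\in H$ lie between two positive constants. After rescaling $p_\eta$, we therefore have
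\[
\int_{B_1}|p_\eta|^r\,d\mu=1,\qquad\int_{B_2}\frac{|p_\eta|^r}{w^{2s}+\eta}\,d\mu\le c.
\]
In particular, the $p_\eta$ are bounded in $L^1(B_2,\mu)$.

Take a sequence $\eta\to0$ along which $r$ is constant. By Claim~\ref{cl:compact}(b), we may assume that $p_\eta$ converges uniformly on $B_1$ to a polynomial $p$, which is a $k$-nomial if $r=1$ and an $l$-nomial if $r=2$. The normalization gives $p\ne0$, and Fatou's lemma gives
\[
\int_{B_1}\frac{|p|^r}{w^{2s}}\,d\mu<\infty.
\]
Write $p=w^\nu v$, where $w$ does not divide $v$. The real zeros of $w$ near $\ones$ form a smooth hypersurface, whereas the common zeros of the coprime polynomials $w$ and $v$ have codimension at least two. So there is an interior point of $B_1$ at which $w=0$, $\nabla w\ne0$ and $v\ne0$. Near this point $|w|^{r\nu-2s}$ is integrable, which forces $r\nu-2s>-1$. Hence $r\nu\ge2s$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
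D'Angelo and Lebl \cite[Prop.~2.1]{DL} proved that a non-zero homogeneous complex multiple of $(x_0+\cdots+x_n)^s$ has at least $\binom{n+s}{n}$ terms. Let $\ell:=x_1+\cdots+x_n-n$. Homogenizing and rescaling $x_0$, we see that
\begin{equation}\label{eq:DL}
\text{each non-zero complex multiple of $\ell^s$ has at least $\tbinom{n+s}{n}$ terms.}
\end{equation}
Claim~\ref{cl:rigid}, with $w=\ell$, $s=d$, $k=N-1$ and $l=M-1$, now proves the assertion for $q=\ell^d$.

Let $n\ge2$. We first show that, for almost all $q$ of degree $d$, non-zero multiples of $q$ have at least $M$ terms and non-zero multiples of $q^2$ have at least $N$ terms. Fix $s\in\{1,2\}$ and a set $\mathcal M$ of fewer than $\binom{n+sd}{n}$ monomials, all of degree at most $t$. Let $\mathbb P_t$ be the projective space of non-zero complex polynomials of degree at most $t$. The pairs $(q,v)\in\mathbb P_d\times\mathbb P_t$ for which $q^sv$ lies in the span of $\mathcal M$ form a Zariski closed set. Its projection to $\mathbb P_d$ is Zariski closed, and by \eqref{eq:DL} it does not contain $\ell^d$. The real polynomials $q$ in this projection thus form a null set. There are countably many choices of $s$ and $\mathcal M$, and the statement follows.

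Since $n\ge2$, almost every $q$ of degree $d$ is also irreducible, has no singular zeros, and does not divide $x_1\cdots x_n\prod_{h\in H}h$. Suppose that such a $q$ has a zero in the interior of $K$. The nearby zeros form a smooth hypersurface, which contains an admissible point by the codimension argument used in Claim~\ref{cl:rigid}. We move this point to $\ones$ and apply Claim~\ref{cl:rigid} with $w=q$, $s=1$, $k=N-1$ and $l=M-1$.
\end{proof}

\subsection{The size of the error}

The next claim provides one choice of signs that produces cancellation for all functions of small rank simultaneously. Put $\Lambda:=\ln|D|\ge1$.

\begin{claim}\label{cl:signs}
For all $m,k\in\Z_{\ge1}$ there are signs $\sigma_j\in\{-1,1\}$, $j\in J$, such that
\[
\Bigl|\sum_{j\in J}\sigma_j|G(j)|^r\Bigr|\le c\,\sqrt{\frac{k}{|D|}}\;\Lambda^2\sum_{j\in D}|G(j)|^r
\]
for both $r\in\{1,2\}$ and all $G$ of rank at most $k$. Here $c$ depends only on $n$.
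\end{claim}

\begin{proof}
We may assume $k\le|D|$, as otherwise any signs will do. Choose the signs independently and uniformly at random. Fix $r$, let $\mathcal G$ be the set of all $G$ of rank at most $k$ with $\mean{|G|^r}\le1$, and put
\[
X(G):=\frac1{|D|}\sum_{j\in J}\sigma_j|G(j)|^r.
\]
It suffices to prove
\begin{equation}\label{eq:sup}
\mathbb E\,\sup_{G\in\mathcal G}|X(G)|\le c\sqrt{k/|D|}\;\Lambda^2.
\end{equation}
Indeed, we then add the two suprema for $r=1,2$, pick signs for which the sum is at most its expectation, and use homogeneity. Diameters below refer to the seminorm $\|\cdot\|_\tau$. By Claim~\ref{cl:hankel}, the diameter of $\mathcal G$ is at most $\delta_0:=2(2^nk)^{1/r}$.

\emph{Halving the diameter.} Let $\mathcal A\subseteq\mathcal G$ have diameter at most $\delta$, where $0<\delta\le\delta_0$. We show that $\mathcal A$ can be partitioned into at most $\exp(ck\delta^{-r}\Lambda^2)$ sets of diameter at most $\delta/2$.

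Fix $G^*\in\mathcal A$. For $G\in\mathcal A$, the function $\Delta:=G-G^*$ has rank at most $2k$, and $\mean{\tau\Delta^2}\le4\delta^{2-r}$ by \eqref{eq:interp}. Claim~\ref{cl:hankel} yields
\[
\|\tau\Delta\|_A\le R:=(2^{n+3}k\,\delta^{2-r})^{1/2}.
\]
So the real function $\tau\Delta$ is a convex combination of the at most $4|D|$ functions $\pm2R\operatorname{Re}\chi$ and $\pm2R\operatorname{Im}\chi$, where $\chi$ runs through the characters. Draw $s$ of these functions independently, using the coefficients of the combination as probabilities. By Hoeffding's inequality, their average differs from $\tau\Delta$ by more than $\delta/4$ at some point of $D$ with probability at most
\[
2|D|\exp\Bigl(-\frac{s\delta^2}{128R^2}\Bigr).
\]
This is less than $1$ for $s:=\lfloor128R^2\delta^{-2}\ln(2|D|)\rfloor+1$. Since $k\delta^{-r}\ge2^{-n-2}$, we have $s\le ck\delta^{-r}\Lambda$. Thus each $\tau\Delta$ is uniformly within $\delta/4$ of one of at most $(4|D|)^s$ averages. Assigning one such average to each $G\in\mathcal A$ gives the partition.

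\emph{Chaining.} Put $\delta_i:=2^{-i}\delta_0$. Starting from $\Pi_0:=\{\mathcal G\}$ and halving repeatedly, we obtain successively finer partitions $\Pi_i$ of $\mathcal G$ into sets of diameter at most $\delta_i$. Summing a geometric series gives
\begin{equation}\label{eq:entropy}
\ln(2|\Pi_i|)\le ck\delta_i^{-r}\Lambda^2.
\end{equation}
Choose a representative of each part, taking $0$ for $\mathcal G$ itself. For $G\in\mathcal G$, let $G_i$ represent the part of $\Pi_i$ that contains $G$.

If $G,G'\in\mathcal G$ and $\|G-G'\|_\tau\le\delta$, then $|G-G'|\le2^n\delta$ on $J$. Together with the pointwise bound $(|G|^r-|G'|^r)^2\le|G-G'|^r(|G|+|G'|)^r$, this gives
\begin{equation}\label{eq:increment}
\frac1{|D|}\sum_{j\in J}\bigl(|G(j)|^r-|G'(j)|^r\bigr)^2\le c\,\delta^r.
\end{equation}
Hence $X(G_i)-X(G_{i-1})$ is a linear form in the signs whose squared coefficients sum to at most $c\,\delta_i^r/|D|$. As $G$ varies, at most $|\Pi_i|$ such forms occur. For $t$ linear forms whose squared coefficients each sum to at most $v$, the expected maximum of the absolute values is at most $\sqrt{2v\ln(2t)}$. So \eqref{eq:entropy} yields
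\[
\mathbb E\,\max_{G\in\mathcal G}|X(G_i)-X(G_{i-1})|\le c\sqrt{k/|D|}\;\Lambda.
\]
Let $i^*$ be the first index with $\delta_{i^*}\le1/|D|$. Since $k\le|D|$, we have $i^*\le c\Lambda$. By \eqref{eq:increment} and the Cauchy--Schwarz inequality, $|X(G)-X(G_{i^*})|\le c|D|^{-1/2}$ for every choice of signs. Adding this to the bounds for $i=1,\ldots,i^*$ proves \eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
In this proof, $c$ depends only on $K$ and $H$. The integer $m\ge1$ will be chosen at the end.

\emph{The functional.} Let $\kappa$ be the largest number of terms of a member of $H$, and let $k':=(\kappa+1)k$. Take the signs from Claim~\ref{cl:signs} for rank $k'$. Divide $[-2,2]^n$ into cubes of side $1/m$, indexed by $D$ in the natural way. The cubes indexed by $J$ fill $[-1,1]^n$. Up to a null set, define $\sigma:B_1\to\{-1,1\}$ by $\sigma(u^z):=\sigma_j$ for $z$ in the cube with index $j$, and put
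\[
L[g]:=\int_{B_1}\sigma g\,d\mu,\qquad\eta:=\sqrt{k/|D|}\;\Lambda^2.
\]
Note that $|L[g]|\le\|g\|_K$. For a $k'$-nomial $p$, apply Claim~\ref{cl:signs} to $G(j)=\tilde p(z+j/m)$ and integrate over $z\in[-2,-2+\frac1m]^n$. This shows that
\begin{equation}\label{eq:L}
|L[g]|\le c\,\eta\int_{B_2}g\,d\mu
\end{equation}
holds for $g=|p|$ and for $g=p^2$.

Each generator $hp$ of $F_k$ is a $k'$-nomial that is non-negative on $B_2$, so it satisfies \eqref{eq:L}. For a generator $hp^2$ of $S_k$, write
\[
4hp^2=\bigl((h+1)p\bigr)^2-\bigl((h-1)p\bigr)^2.
\]
The two squares on the right are squares of $k'$-nomials, and both are at most $c\,hp^2$ on $B_2$. Thus \eqref{eq:L} holds, with a larger constant, for all generators, and hence for all $g\in F_k+S_k$. In particular, $|L[1]|\le c\eta$. The indicator function $\psi$ of the set $\setcond{x\in B_1}{\sigma(x)=1}$ therefore satisfies
\[
L[\psi]=\tfrac12(1+L[1])\ge\tfrac12-c\eta.
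\]

\emph{The polynomial.} Choose $b$ with $K\subseteq[-b,b]^n$, and let $\Psi(\theta):=\psi(b\cos\theta_1,\ldots,b\cos\theta_n)$. On almost every line parallel to a coordinate axis, $\Psi$ has at most $2(2m+1)$ jumps per period. Hence
\begin{equation}\label{eq:shift}
\int_{[-\pi,\pi]^n}|\Psi(\theta-y)-\Psi(\theta)|\,d\theta\le c\,m\,(|y_1|+\cdots+|y_n|).
\end{equation}
Let $\omega(t)$ be the Jackson kernel, that is, the multiple of $(\sin(\nu t/2)/\sin(t/2))^4$ with integral $1$ over $[-\pi,\pi]$, where $\nu:=\lfloor d/(2n)\rfloor+1$. It is an even, non-negative trigonometric polynomial of degree $2(\nu-1)\le d/n$, and
\[
\int_{-\pi}^\pi|t|\,\omega(t)\,dt\le c/\nu\le c/d.
\]
The convolution of $\Psi$ with $\omega(\theta_1)\cdots\omega(\theta_n)$ is even in each variable. It thus equals $q(b\cos\theta_1,\ldots,b\cos\theta_n)$ for a polynomial $q$ of degree at most $d$, and $0\le q\le1$ on $K$. By \eqref{eq:shift}, the $L^1$-distance between this convolution and $\Psi$ is at most $cm/d$. The density of $\mu$ on $B_1$ and the Jacobian of the cosine substitution are bounded, so
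\[
\int_{B_1}|q-\psi|\,d\mu\le cm/d.
\]
We set $f:=q^2$. Since $|f-\psi|\le2|q-\psi|$ on $B_1$, there is a constant $c_0\ge1$, depending only on $K$ and $H$, such that
\[
L[f]\ge\tfrac12-c_0m/d-c\eta.
\]

\emph{Conclusion.} Let $\lambda\ge0$ and $g\in F_k+S_k$. We may assume that $\|f+\lambda-g\|_K\le1$. Then $g\le2+\lambda$ on $K$, and \eqref{eq:L} gives
\[
\|f+\lambda-g\|_K\ \ge\ L[f]+\lambda L[1]-L[g]\ \ge\ \tfrac12-c_0m/d-c\,(1+\lambda)\eta.
\]
If $d\ge c_0/\varepsilon$, take $m:=\lfloor\varepsilon d/c_0\rfloor$. Then $c_0m/d\le\varepsilon$, and $|D|/N=(4m)^n/N$ lies between two positive constants that depend only on $K,H,\varepsilon$. This gives the asserted inequality. For the finitely many remaining $d$, we enlarge $\gamma$ so that its right-hand side is negative.

The limit statement follows by taking $\lambda=0$ and $\varepsilon$ arbitrarily small. The matching upper bound holds because $F_k$ contains the constant $\frac12$.
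\end{proof}

\subsection{Squares of fewnomials}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
By Hilbert's theorem \cite{Hi}, all members of $P_{n,2d}$ are sums of squares if and only if $n=1$, $d=1$ or $(n,d)=(2,2)$. In these cases $P_{n,2d}\subseteq S_M$. The condition $k\ge M$ is necessary by Theorem~\ref{thm:threshold}. It remains to show that if all of $P_{n,2d}$ is at distance zero from $S_k$, then every $f\in P_{n,2d}$ is a sum of squares.

For $0<\delta\le1$, the polynomials
\[
f_\delta(\vx):=\delta^{2d}f\bigl((\vx-\ones)/\delta\bigr)
\]
belong to $P_{n,2d}$ and are uniformly bounded on $K$. Choose $g_\delta=\sum_ih_ip_i^2\in S_k$ with $\|f_\delta-g_\delta\|_K\le\delta^{2d+1}$. Below, $c$ does not depend on $\delta$ or $i$. By Claim~\ref{cl:compact}(a), the product rule and the Cauchy--Schwarz inequality, the derivatives of order $d+1$ of $\sqrt{h_i}\,p_i$ are bounded on $B_1$ by $c\,(\int_{B_2}h_ip_i^2\,d\mu)^{1/2}$.

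Let $T_i$ be the Taylor polynomial of degree $d$ of $\sqrt{h_i}\,p_i$ at $\ones$. For small $\delta$, at all points $\ones+\delta y$ with $y\in[-1,1]^n$ we obtain
\[
\Bigl(\sqrt{g_\delta}-\sqrt{\textstyle\sum_iT_i^2}\Bigr)^2\le\sum_i\bigl(\sqrt{h_i}\,p_i-T_i\bigr)^2\le c\,\delta^{2d+2}\int_{B_2}g_\delta\,d\mu\le c\,\delta^{2d+2}.
\]
As $\delta\to0$, we have $\delta^{-2d}g_\delta(\ones+\delta y)\to f(y)$ uniformly on $[-1,1]^n$. By the last estimate, the sums of squares $\delta^{-2d}\sum_iT_i(\ones+\delta y)^2$ have the same limit. Their degrees are at most $2d$, and the cone of sums of squares of degree at most $2d$ is closed. So $f$ is a sum of squares.
\end{proof}

\begin{rem*}
The proof of Theorem~\ref{thm:half} uses sparsity only through \eqref{eq:rank}. If $K$ lies in the open positive orthant, that theorem therefore remains true when the $k$-nomials may have arbitrary real exponents. We do not know whether its condition $k=o(N/\ln^4N)$ can be weakened to $k=o(N)$ in every dimension.
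\end{rem*}

\end{document}
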